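\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}_n}

\begin{document}

\title{Relaxed Differential Equation Models near a Heteroclinic Cycle:\\ Posterior Inconsistency and an Exponential Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian computation for an ordinary differential equation (ODE) can be accelerated by adding Gaussian noise of small standard deviation $u$ to the state. For a fixed data set, the relaxed posterior converges to the unrelaxed one as $u\to0$. We study how small $u$ must be for $n$ observations taken at a fixed, sufficiently fine spacing. Suppose that the true solution approaches a heteroclinic cycle and that the prior charges parameters for which the saddles of the cycle are weakly unstable. Under regularity conditions, the relaxed posterior is inconsistent for all $u$ between $e^{-cn}$ and a small constant. It is also inconsistent when $u$ has a uniform, half-Cauchy, gamma or inverse gamma prior. In a planar analytic example, the exact posterior contracts at the rate $(\log n)^2/n$, while the relaxed posterior with any polynomially decreasing $u$ converges to zero whatever the true parameter is. For the two-parameter version of the example we find the exact threshold. The total variation distance between the two posteriors drops from one to zero as $\log(1/u)$ passes the product of the unstable eigenvalue and the longest stay near a saddle.
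\end{abstract}

\section{Introduction}
Ordinary differential equations (ODEs) often serve as regression functions for data on competing species, neural rhythms and chemical reactions. Each evaluation of the likelihood requires a whole solution path, and this makes Bayesian inference expensive. One remedy is to add a small artificial noise to the state, so that algorithms for state-space models become available. We first recall what is known about the effect of this noise on the posterior.

Meyer and Christensen (2000) used a state-space formulation to estimate chaotic maps. Lee et al.\ (2017) proposed relaxation by Gaussian noise of variance $u^2$ as a general method for ODE models. Their Theorem 4.1 shows that the relaxed posterior converges to the unrelaxed one as $u\to0$ with the data fixed. Yang and Lee (2021) built a variational method on the same relaxation. Conrad et al.\ (2017) added state noise to represent discretization error, and Lie et al.\ (2018) bounded the effect of a random forward model on the posterior for fixed data.

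There have also been warnings. Judd (2003) criticized fitting a stochastic model to a deterministic system. Perretti et al.\ (2013) and Herz et al.\ (2026) reported experiments in which probabilistic fits gave dynamics more stable than the truth. The consistency theory of Douc et al.\ (2020) concerns correctly specified Markov models, and that of McGoff et al.\ (2022) concerns ergodic observations. To our knowledge, the published theory does not determine how fast $u$ must decrease when a single ODE solution is observed over a growing time interval.

In this paper, we show that the required rate can be exponential, even in the plane, where there is no chaos. We take $n$ observations at a fixed, sufficiently fine spacing from a solution that approaches a heteroclinic cycle. If the prior charges weakly unstable versions of the cycle, then under regularity conditions the relaxed posterior is inconsistent for all $e^{-cn}\le u\le u_0$. Thus the theorem of Lee et al.\ (2017) cannot be made uniform in $n$, even at a subexponential price. Estimating $u$ with one of the usual priors does not restore consistency. For a planar system with two parameters, we prove matching upper and lower bounds on the critical value of $\log(1/u)$, including the constant.

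The dynamical facts behind the result are classical. May and Leonard (1975) described the growing stays near the saddles of an attracting cycle, and Takens (1994) extracted invariants of the system from their lengths. Kifer (1981), Stone and Holmes (1990) and Bakhtin (2011) showed that small noise limits a typical stay to a logarithmic time. Our contribution is to determine what this does to the posterior. For that we need a large deviation bound which is uniform in the noise level, and lower bounds for the marginal likelihood at wrong parameters. We combine them by the testing argument of Schwartz (1965).

Section \ref{sec:model} introduces the models. Section \ref{sec:conv} states the general bounds, and Section \ref{sec:ex} treats the planar example. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Differential Equation Models and Relaxed Models}\label{sec:model}
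\subsection{The differential equation model}
Let $x(t)\in\bbR^p$ solve $\dot x=f(x;\theta)$ with $x(0)=x_0$ and $\theta\in\Theta\subset\bbR^q$. The data $\y=(y_1,\dots,y_n)$ are
\[
y_i=x(t_i)+\epsilon_i,\qquad t_i=ih,\qquad \epsilon_i\overset{iid}{\sim}N_p(0,\sigma^2I_p).
\]
The spacing $h>0$ is fixed. The true values are $x_0^*$, $\theta^*\in\Theta$ and $\sigma_*>0$. We write $x^*(t)$ for the true solution and $x_i^*=x^*(t_i)$. All limits of posterior quantities are in probability under the true law $\Prob_*$, as $n\to\infty$.

\subsection{The relaxed model and the priors}
The relaxed model is
\begin{equation}\label{relax}
y_i=x_i+\epsilon_i,\qquad x_{i+1}=g(x_i;\theta)+u\xi_i,\qquad \xi_i\overset{iid}{\sim}N_p(0,I_p),
\end{equation}
with independent noise sequences. We take $g$ to be the exact time-$h$ map of the ODE, so that relaxation is the only source of error.

Following Lee et al.\ (2017), the precision $\lambda=\sigma^{-2}$ has a gamma prior and $x_0\mid\lambda\sim N_p(\mu,c_x\lambda^{-1}I_p)$. The hyperparameters are fixed. The parameter $\theta$ has an independent prior $\pi$. We denote the posterior of $(x_0,\theta,\sigma)$ under \eqref{relax} by $\pi_u(\cdot\mid\y)$, so that $\pi_0$ is the exact posterior.

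We also consider the posterior $\pi_\nu$ obtained by giving $u$ an independent prior $\nu$ on $(0,\infty)$ such that, for some $C,\beta>0$,
\begin{equation}\label{nu}
0<\nu((0,s])\le Cs^\beta\qquad\text{for all }s>0 .
\end{equation}
This covers uniform priors on $(0,\bar u)$ and half-Cauchy, gamma and inverse gamma priors, on either $u$ or $u^2$.

\section{Convergence of the Posterior as the Sample Size Increases}\label{sec:conv}
\subsection{Inconsistency of the relaxed posterior}
We use the following assumptions.
\begin{itemize}
\item[A1.] $\Theta$ is compact and convex, $f$ is $C^2$, and every $f(\cdot;\theta)$ is Lipschitz with constant $K>0$, where $Kh<\pi/2$.
\item[A2.] The solution $x^*$ is bounded. There are points $P_k$, periodic in $k$ with period $J$, and times $0\le T_1<T_2<\cdots$ such that
\[
\int_{T_k}^{T_{k+1}}\|x^*(t)-P_k\|\,dt=o(T_k).
\]
Along each residue class of $k$ modulo $J$, the ratio $T_{k+1}/T_k$ has a limit in $(1,\infty)$.
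\item[A3.] For $\theta$ in a compact set $\Theta_1\subset\Theta$, each $P_k$ is a hyperbolic equilibrium, and the largest real part $\Lambda_k(\theta)$ of its eigenvalues is positive. For each $r>0$ there is $\delta>0$ such that, for all $\theta\in\Theta_1$, a solution on the unstable manifold of $P_k$ that reaches distance at least $r$ from $P_k$ remains at distance at least $\delta$ afterwards.
\item[A4.] For each $\eta>0$ there are a compact set $W$ with $\pi(W)>0$ and a constant $C_W$ with the following property. For $\theta\in W$, each $P_k$ is a hyperbolic equilibrium with a one-dimensional unstable manifold and $\Lambda_k(\theta)\le\eta$, and there are solutions $\gamma_k$ with
\[
\|\gamma_k(-t)-P_{k-1}\|+\|\gamma_k(t)-P_k\|\le C_We^{-t/C_W},\qquad t\ge0 .
\]
\end{itemize}
Assumption A2 describes the approach to a heteroclinic cycle, and A3 excludes homoclinic returns. Assumption A4 says that the prior allows the same cycle with weakly unstable saddles.

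\begin{theorem}\label{thm:incons}
Suppose A1--A4 hold.
\begin{itemize}
\item[(i)] There are $c,u_0>0$ such that $\pi_{u_n}(\theta\in\Theta_1\mid\y)\to0$ for every sequence with $e^{-cn}\le u_n\le u_0$ for large $n$.
\item[(ii)] If $\nu$ satisfies \eqref{nu}, then $\pi_\nu(\theta\in\Theta_1\mid\y)\to0$.
\end{itemize}
\end{theorem}

When $\Theta_1$ is a neighborhood of $\theta^*$, all the posterior mass leaves that neighborhood. In part (ii) this happens although the true value $u=0$ belongs to the support of $\nu$.

\subsection{Bounds on the relaxation parameter}
Let $\tau_{k,n}$ be the length of $[T_k,T_{k+1}]\cap[0,nh]$, and put
\[
D_n(\theta)=\max_k\Lambda_k(\theta)\,\tau_{k,n}.
\]
This is of order $n$ on $\Theta_1$. Informally, the relaxed model pays a factor $u^{-1}e^{-\Lambda\tau}$ for a stay of length $\tau$ near a saddle once this factor is below one, and so it prefers a smaller $\Lambda$. When the parameters are rate constants, this gives an explicit constraint on the posterior.
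\begin{itemize}
\item[A5.] $f(x;\theta)=\sum_j\theta_jF_j(x)$ with Lipschitz $F_j$. For each $s\in(0,1]$, the prior $\pi$ has a density bounded away from zero in a neighborhood of $s\theta^*$ in $\bbR^q$.
\end{itemize}

\begin{theorem}\label{thm:ceiling}
Suppose A1--A3 and A5 hold. For every positive sequence $u_n\to0$ and every $\varepsilon>0$,
\[
\pi_{u_n}\bigl(\theta\in\Theta_1,\ D_n(\theta)\ge\log(1/u_n)+\varepsilon n\bigm|\y\bigr)\to0 .
\]
\end{theorem}

The next result is a routine consequence of Gronwall's inequality. It shows that the exponential order in Theorem \ref{thm:incons} is the worst possible.

\begin{theorem}\label{thm:suff}
Suppose A1 holds, $x^*$ is bounded, and $\pi(\|\theta-\theta^*\|\le r)\ge r^{d}$ for some $d$ and all small $r$. There is $C$ such that $u_n\le e^{-Cn}$ implies $\|\pi_{u_n}(\cdot\mid\y)-\pi_0(\cdot\mid\y)\|_{TV}\to0$.
\end{theorem}

\section{Example: A Planar Heteroclinic Oscillator}\label{sec:ex}
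\subsection{Description of the model}
Let $\Theta=\{0\le2\theta_1\le\theta_2\le1\}$, $a=(\theta_1+\theta_2)/2$ and $b=(\theta_2-\theta_1)/2$. Consider
\begin{equation}\label{sine}
\begin{split}
\dot x_1&=\sin x_1\,(a\cos x_2-b\cos x_1),\\
\dot x_2&=-\sin x_2\,(a\cos x_1+b\cos x_2).
\end{split}
\end{equation}
Up to a change of coordinates and of time scale, this is the system studied by Shaw et al.\ (2011). The vector field is bounded, analytic, linear in $\theta$ and Lipschitz with $K=1$. For $\theta_1>0$, the corners of $[0,\pi]^2$ are saddles with eigenvalues $\theta_1$ and $-\theta_2$, and the sides form an attracting cycle.

Throughout this section $h<\pi/2$, $\sigma_*>0$ is arbitrary, and $x_0^*$ is any point of $(0,\pi)^2$ other than the center. The lines $x_1=\pi/2$ and $x_2=\pi/2$ divide the square into four quarters. Let $T_k$ be the successive times at which $x^*$ changes quarter, and let $P_k$ be the corner in the quarter entered at $T_k$. The longest stay is $\bar\tau_n=\max_k\tau_{k,n}$, and $D_n(\theta)=\theta_1\bar\tau_n$.

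\subsection{One unknown parameter}
\begin{theorem}\label{thm:one}
In model \eqref{sine}, let $\theta_2=1$ be known, let $\theta_1$ have the uniform prior on $(0,1/2)$, and let $\theta_1^*\in(0,1/2)$.
\begin{itemize}
\item[(i)] For some $C$, $\pi_0(|\theta_1-\theta_1^*|>C(\log n)^2/n\mid\y)\to0$.
\item[(ii)] For each $\varepsilon>0$ there are $c,u_0>0$ such that $\pi_{u_n}(\theta_1\ge\varepsilon\mid\y)\to0$ whenever $e^{-cn}\le u_n\le u_0$ for large $n$.
\item[(iii)] If $\nu$ satisfies \eqref{nu}, then $\pi_\nu(\theta_1\ge\varepsilon\mid\y)\to0$ for each $\varepsilon>0$.
\end{itemize}
\end{theorem}

The data determine $\theta_1$ at a rate much faster than $n^{-1/2}$. Yet for $u_n=n^{-\alpha}$ with any $\alpha>0$, the relaxed posterior converges to the point mass at zero for every true value.

\subsection{Two unknown parameters: the exact threshold}
\begin{theorem}\label{thm:two}
In model \eqref{sine}, let $\pi$ be uniform on $\Theta$ and let $\theta^*$ be an interior point. Then $\pi_0$ is consistent for $\theta$. For every positive sequence $u_n\to0$,
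\[
\|\pi_{u_n}(\cdot\mid\y)-\pi_0(\cdot\mid\y)\|_{TV}\to
\begin{cases}
0&\text{if }\ \displaystyle\liminf_n\frac{\log(1/u_n)}{\theta_1^*\bar\tau_n}>1,\\[3mm]
1&\text{if }\ \displaystyle\limsup_n\frac{\log(1/u_n)}{\theta_1^*\bar\tau_n}<1 .
\end{cases}
\]
In the second case, a fixed neighborhood of $\theta^*$ has relaxed posterior probability tending to zero.
\end{theorem}

We show in the appendix that $T_{k+1}/T_k\to\rho_*=\theta_2^*/\theta_1^*$. Hence the lower and upper limits of $\theta_1^*\bar\tau_n/n$ are
\[
\kappa_-=h\theta_1^*\,\frac{\rho_*-1}{2\rho_*-1},\qquad \kappa_+=h\theta_1^*\,\frac{\rho_*-1}{\rho_*}.
\]
For $u_n=e^{-\kappa n}$, the distance therefore tends to one if $0<\kappa<\kappa_-$ and to zero if $\kappa>\kappa_+$. If $\kappa_-<\kappa<\kappa_+$, it tends to zero along one subsequence and to one along another. In this range the approximation becomes accurate and breaks down infinitely often as data accumulate.

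\section{Discussion}\label{sec:disc}
Relaxation is usually viewed as a trade of statistical efficiency for speed. Near a heteroclinic cycle it can instead move the whole posterior. Our results concern the relaxed posterior itself. A better sampler for that posterior cannot remove the error, and agreement between independent runs does not rule it out. The quantity $D_n$ suggests a check: compare $\log(1/u)$ with the longest observed stay multiplied by the largest plausible unstable eigenvalue.

The setting is a growing time interval with an exact solver, so the results do not contradict the fixed-data and bounded-interval theorems of Lee et al.\ (2017). The lower bounds need the prior to reach weakly unstable parameters, although the proof of Theorem \ref{thm:incons} uses A4 for only one small $\eta$. We have proved that the constant in Theorem \ref{thm:ceiling} is sharp only for model \eqref{sine}.

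\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix}
The constants $c,C>0$ may change from line to line. Let $L_u(x_0,\theta,\sigma)$ be the density of $\y$ under \eqref{relax} divided by its true density. Let $Z_u(\theta)$ be the integral of $L_u$ over the prior of $(x_0,\sigma)$, and let $Z_u=\int Z_u(\theta)\pi(d\theta)$. With $\Pi$ denoting the prior of $(x_0,\theta,\sigma)$,
\begin{equation}\label{tv}
\|\pi_u(\cdot\mid\y)-\pi_0(\cdot\mid\y)\|_{TV}\le Z_0^{-1}\int|L_u-L_0|\,d\Pi .
\end{equation}
Note that $\E_*|L_u-L_0|$ is the $L^1$ distance between the two laws of $\y$. The $L^1$ distance between $N(m,\sigma^2I)$ and $N(m',\sigma^2I)$ is at most $\|m-m'\|/\sigma$, and $\int\sigma^{-1}d\Pi<\infty$.

Put $P(t)=P_k$ on $[T_k,T_{k+1})$ and $P(t)=P_1$ before $T_1$. Since $x^*$ and its derivative are bounded, A2 implies that for each fixed $s>0$,
\begin{equation}\label{near}
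\sum_{i\le n}\|x^*(st_i)-P(st_i)\|^2=o(n).
\end{equation}

\subsection*{General bounds}
The first lemma is a form of the standard variational bound for a marginal likelihood. Let $M_{\theta,u}$ be the measure on paths $(x_0,\dots,x_n)$ under which $x_0$ has Lebesgue measure and the other states follow \eqref{relax}. For a nonrandom probability $Q\ll M_{\theta,u}$, put
\[
\mathcal K(Q)=\int\log\frac{dQ}{dM_{\theta,u}}\,dQ,\qquad S(Q)=\E_Q\sum_{i=1}^n\|x_i-x_i^*\|^2 .
\]

\begin{lemma}\label{lem:lower}
Suppose that for each $(\theta,u)$ in a set of prior probability $m_n$ there is a $Q$, with $x_0$ in a fixed bounded set, such that $\mathcal K(Q)+S(Q)/\sigma_*^2\le r_n$. Then the marginal likelihood ratio is at least $m_ne^{-r_n}n^{-C}$ with probability at least $1-2/n$. The prior of $u$ may be a point mass at any $u\ge0$.
\end{lemma}

\begin{proof}
Restrict $\sigma$ to $[\sigma_*,\sigma_*(1+1/n)]$. There the likelihood of a path is at least $e^{-p}$ times its value at $\sigma_*$, and the prior density of $(x_0,\sigma)$ is bounded below. Jensen's inequality gives
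\[
\log Z_u(\theta)\ge-C\log n-\mathcal K(Q)-\frac{S(Q)}{2\sigma_*^2}+\frac1{\sigma_*^2}\sum_i\langle\epsilon_i,\E_Qx_i-x_i^*\rangle .
\]
The last term is centered normal with variance at most $S(Q)/\sigma_*^2$. It exceeds $-S(Q)/(2\sigma_*^2)-\log n$ with probability at least $1-1/n$. By Fubini's theorem and Markov's inequality, with probability at least $1-2/n$ this holds on a set of $(\theta,u)$ of prior probability at least $m_n/2$.
\end{proof}

The next lemma bounds the probability that the relaxed state spends most of a long interval near one saddle. It is uniform in $u$.

\begin{lemma}\label{lem:escape}
Suppose A1 and A3 hold. For each $\varepsilon>0$ there are $\delta,c>0$ such that, under \eqref{relax},
\[
\Prob\bigl(\#\{1\le i\le L:\|x_i-P_k\|>\delta\}\le\delta L\bigr)\le e^{-cL}
\]
for all $k$, $x_0$, $\theta\in\Theta_1$, $u>0$ and $L$ with $h\Lambda_k(\theta)L\ge\log^+(1/u)+\varepsilon L$.
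\end{lemma}

\begin{proof}
Decreasing $\delta$ shrinks the event. By compactness, it suffices to treat one $k$ and all $\theta\in\Theta_1$ near a given $\bar\theta$. Take $P_k=0$, and write $A=Dg(0;\bar\theta)$, $\Lambda=h\Lambda_k(\bar\theta)$ and $\kappa=\log^+(1/u)$. We may assume that $\varepsilon<\Lambda$ and, by continuity of $\Lambda_k$, that $\kappa\le(\Lambda-\varepsilon/2)L$.

\emph{Step 1: an uninterrupted stay.} We claim that for some $r>0$ and all $m$ and $x_0$,
\begin{equation}\label{stay}
\Prob(\|x_1\|,\dots,\|x_m\|\le r)\le Cu^{-1}e^{-(\Lambda-\varepsilon/8)m}.
\end{equation}
Split $\bbR^p=E\oplus F$ into $A$-invariant subspaces, where $E$ corresponds to the eigenvalues of modulus $e^\Lambda$. In an adapted norm, every matrix close enough to $A$ preserves the cone $\{|v_F|\le|v_E|\}$ and expands its vectors by at least $e^{\Lambda-\varepsilon/8}$. For small $r$ and $\theta$ near $\bar\theta$, this applies to all averages of $Dg$ over the ball of radius $r$.

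Fix $\xi_1,\xi_2,\dots$ and a unit vector $v\in E$. If two values of $x_1$ differ by a multiple of $v$ and both lead to the event in \eqref{stay}, they are within $Ce^{-(\Lambda-\varepsilon/8)m}$ of each other. Given its orthogonal components, the component of $x_1$ along $v$ has density at most $1/u$. This proves \eqref{stay}.

\emph{Step 2: no quick return.} There are a neighborhood $U$ of $0$, contained in the ball of radius $r$, and $\delta_1,c_1>0$ with the following property. Suppose that all noise terms have norm at most $\zeta<1$, and that the path stays in $U$ for $m$ consecutive indices and then leaves. Then it spends at least
\begin{equation}\label{return}
c_1\min\{m,\log(1/\zeta)\}
\end{equation}
indices outside the ball of radius $\delta_1$ before it next enters that ball.

To see this, use an adapted maximum norm for the unstable and stable components $(x^+,x^-)$ of $A$. By the Hadamard--Perron theorem (Katok and Hasselblatt, 1995, Theorem 6.2.8), for $\theta$ near $\bar\theta$ the local unstable manifold is the locally invariant graph of a $1$-Lipschitz map $\phi_\theta$ over a fixed ball. Put $d(x)=|x^--\phi_\theta(x^+)|$. Comparing $g(x)$ with $g(x^+,\phi_\theta(x^+))$, which lies on the graph, gives $d(g(x))\le\alpha d(x)$ on a small box $U$, with $\alpha<1$.

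The exit point is therefore within $C(\alpha^m+\zeta)$ of a point $z$ of the unstable manifold. If the minimum in \eqref{return} is large, $\|z\|$ is bounded below, and A3 gives $\|g^j(z)\|\ge2\delta_1$ for all $j\ge0$. After $j$ further steps the path is within $Ce^{Khj}(\alpha^m+\zeta)$ of $g^j(z)$, which gives \eqref{return}. If the minimum is bounded, the exit index alone suffices once $c_1$ and $\delta_1$ are small.

\emph{Step 3: blocks.} Let $u\le u_0$, with $u_0$ small, and put $\ell=\lfloor\kappa/(\Lambda-\varepsilon/2)\rfloor\le L$. Call an index far if $\|x_i\|>\delta$, where $\delta\le\delta_1$ is small. Call a block of $\ell$ consecutive indices quiet if at most $4\delta\ell$ of them are far. Outside an event of probability $C\ell e^{-1/(4u)}$, the noise terms in a block have norm at most $\zeta=\sqrt u$.

In a quiet block with such noise, let $m_1,\dots,m_j$ be the lengths, in order, of the maximal runs in $U$ that contain an index which is not far. Their sum is at least $(1-4\delta)\ell$. Step 2 gives
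\[
c_1\sum_{i<j}\min\{m_i,\kappa/2\}\le4\delta\ell .
\]
Since $\kappa\ge\varepsilon\ell/2$, for small $\delta$ every minimum equals $m_i$. Thus $m_j\ge(1-4\delta-4\delta/c_1)\ell$. By \eqref{stay}, the conditional probability that a block is quiet, given the earlier states, is at most
\[
C\ell e^{-1/(4u)}+C\ell\exp\{\kappa-(\Lambda-\varepsilon/8)(1-4\delta-4\delta/c_1)\ell\}\le e^{-\varepsilon\ell/4},
\]
if first $\delta$ and then $u_0$ are chosen small. There are $B=\lfloor L/\ell\rfloor\ge L/(2\ell)$ disjoint blocks. On the event in the lemma, at least half of them are quiet. For small $u_0$, this has probability at most $2^Be^{-\varepsilon\ell B/8}\le e^{-\varepsilon L/32}$.

For $u>u_0$, decrease $\delta$ so that $\delta\le1/2$ and $\Prob(\|x_i\|\le\delta\mid x_{i-1})\le1/4$. The Azuma--Hoeffding inequality completes the proof.
\end{proof}

We now pass from the states to the observations, uniformly in the unknown $\sigma$.

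\begin{lemma}\label{lem:upper}
Suppose A1--A3 hold and let $\mathcal G_n=\{(\theta,u):\theta\in\Theta_1,\ D_n(\theta)\ge\log^+(1/u)+\varepsilon n\}$, where $\varepsilon>0$. There is $c_0>0$ such that, for any nonrandom probabilities $\nu_n$ on $(0,\infty)$,
\[
\Prob_*\Bigl(\int_{\mathcal G_n}Z_u(\theta)\,\pi(d\theta)\,\nu_n(du)\le e^{-c_0n}\Bigr)\to1 .
\]
\end{lemma}

\begin{proof}
It suffices to find events $E_n$, depending only on $\y$, with $\Prob_*(E_n)\to1$ and with probability at most $e^{-cn}$ under \eqref{relax}, uniformly over $\mathcal G_n$, $x_0$ and $\sigma$. Fubini's theorem and Markov's inequality then give the result.

On $\mathcal G_n$, the index $k$ attaining $D_n(\theta)$ has $\tau_{k,n}\ge\varepsilon n/K$. There are at most $Kh/\varepsilon$ such indices. We construct an event for each and take the intersection. Fix such a $k$, write $P=P_k$, and consider the $L\asymp n$ sample times in $[T_k,T_{k+1})$. If $k$ attains $D_n(\theta)$, Lemma \ref{lem:escape} applies to them with $\varepsilon/2$ for large $n$. Let $\delta$ be the constant it provides.

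Choose $M_0$ with $\Prob_*(\|\epsilon_1\|\le M_0-1)\ge3/4$. Choose $M$ so that $N_p(m,v^2I_p)$ gives mass at most $1/4$ to every ball of radius $M_0$ when $v>M$. Our first requirement is that $\|y_i-P\|\le M_0$ for at least half of the $L$ indices. By \eqref{near}, its true probability tends to one. If $\sigma^2+u^2>M^2$, its probability under \eqref{relax} is at most $e^{-cL}$.

Now let $\sigma^2+u^2\le M^2$. Put $\omega(v)=v/\|v\|$ and
\[
R_i=\langle\omega(y_i-P),\omega(y_{i+1}-P)\rangle .
\]
By symmetry, $\E\,\omega(v+\sigma\xi)=\psi(\|v\|/\sigma)\,\omega(v)$ for standard normal $\xi$, where $\psi$ is continuous, increasing and zero only at zero. Along the flow, both $\omega(x-P)$ and $\log\|x-P\|$ have speed at most $K$. Given $x_0,\dots,x_i$ and $y_1,\dots,y_{i-1}$, the vectors $y_i$ and $y_{i+1}$ are independent and normal with means $x_i$ and $g(x_i)$. So the conditional mean of $R_i$ is nonnegative, and when $\|x_i-P\|>\delta$ it is at least
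\[
m_0=\psi(\delta/M)\,\psi(\delta e^{-Kh}/M)\cos(Kh)>0 .
\]
Our second requirement is $\sum R_i\le m_0\delta L/4$, the sum being over consecutive pairs among the $L$ indices. Under $\Prob_*$ the sum has mean $o(n)$ by \eqref{near} and variance $O(n)$, so the requirement holds with probability tending to one. Under \eqref{relax}, Lemma \ref{lem:escape} shows that the conditional means add up to at least $m_0\delta L/2$, except with probability $e^{-cL}$. The Azuma--Hoeffding inequality, applied separately to even and odd $i$, then bounds the probability of the requirement by $Ce^{-cL}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:incons}]
Fix $\eta\in(0,1)$ and take $W$ from A4. We claim that there are $c,u_0>0$ such that, for large $n$, each $\theta\in W$ and $u\in[e^{-cn},u_0]$ admit a $Q$ with
\begin{equation}\label{cheap}
\mathcal K(Q)+S(Q)/\sigma_*^2\le C_1\eta n ,
\end{equation}
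where $C_1$ does not depend on $\eta$.

Let $k_0$ be the last index with $T_{k_0}\le\eta nh$. For $k>k_0$, take the window $|t-T_k|\le C_\eta\log(1/u)$. For small $c$ these windows are disjoint, lie in $t>0$, and boundedly many meet $[0,nh]$. Put $z(t)=\gamma_k(t-T_k)$ in window $k$, $z(t)=P_k$ between windows $k$ and $k+1$, and $z(t)=P_{k_0}$ before the first window. If $C_\eta$ is large and $u_0\le1/2$, A4 shows that $z_i=z(t_i)$ satisfies $\|z_{i+1}-g(z_i)\|\le u$.

Call $i$ regular if $[t_i,t_{i+1}]$ meets no window. Then $z_i=z_{i+1}=P_k$ for some $k$. Let $A=Dg(P_k;\theta)$ and $\Lambda=h\Lambda_k(\theta)$, and let $w$ be a unit vector with $w^TA=e^\Lambda w^T$. Put
\[
B_i=A-(e^{\Lambda}-e^{-\Lambda})ww^T .
\]
This matrix agrees with $A$ on the stable subspace $w^\perp$, and $w^TB_i=e^{-\Lambda}w^T$. Its powers therefore decay geometrically, uniformly on $W$. Put $B_i=0$ for the other indices.

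Let $Q$ be the law of $x_i=z_i+ud_i$, where $d_0$ is uniform on the unit ball and $d_{i+1}=B_id_i+\xi_i$. The fourth moments of $d_i$ are at most $C_\eta$, and $\E(w^Td_i)^2\le(1-e^{-2\Lambda})^{-1}$ at regular indices. The chain rule for relative entropy gives
\[
\mathcal K(Q)=p\log(1/u)+O(1)+\frac12\sum_{i<n}\E\Bigl\|\frac{g(z_i+ud_i)-z_{i+1}}u-B_id_i\Bigr\|^2 .
\]
At a regular index, the vector in the norm is $(e^\Lambda-e^{-\Lambda})ww^Td_i+O(u\|d_i\|^2)$. Its mean square is at most $e^{2\eta h}-1+C_\eta u$. There are at most $C_\eta\log(1/u)$ other indices, and each contributes at most $C_\eta$. By \eqref{near},
\[
S(Q)\le C\eta n+o(n)+C_\eta\{\log(1/u)+nu^2\}.
\]
Choosing $c$ and $u_0$ small proves \eqref{cheap}.

By A2 and A3, there is $\varepsilon>0$ with $D_n\ge2\varepsilon n$ on $\Theta_1$ for large $n$. Thus $\Theta_1\times[e^{-\varepsilon n},\infty)\subset\mathcal G_n$. Take $c_0$ from Lemma \ref{lem:upper}. For (i), choose $C_1\eta<c_0$ and $c\le\varepsilon$. Lemmas \ref{lem:lower} and \ref{lem:upper} bound the posterior probability of $\Theta_1$ by $n^Ce^{(C_1\eta-c_0)n}$ with probability tending to one.

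For (ii), the additional contribution of $u<e^{-\varepsilon n}$ to the numerator has mean at most $Ce^{-\beta\varepsilon n}$. Choose $C_1\eta<\min\{c_0,\beta\varepsilon\}$, and apply Lemma \ref{lem:lower} on $W\times[u_1,u_0]$, where $u_1>0$ satisfies $\nu([u_1,u_0])>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ceiling}]
By Lemma \ref{lem:upper}, it suffices to show that $\Prob_*(Z_{u_n}\ge e^{-\eta n})\to1$ for each $\eta>0$. Let $R=\lim T_{k+J}/T_k>1$ and $s=R^{-j}$, where $j$ is a large fixed integer. The function $x^*(st)$ solves the ODE with parameter $s\theta^*$. Since $T_k/s=T_{k+jJ}(1+o(1))$ and $P_{k+jJ}=P_k$, we have $P(st_i)=P(t_i)$ for all but $o(n)$ indices $i\le n$. By \eqref{near},
\begin{equation}\label{slow}
\sum_{i\le n}\|x^*(st_i)-x_i^*\|^2=o(n).
\end{equation}

Put $\gamma=2sKh$ and $r=e^{-2\gamma n}$. If $\|\theta-s\theta^*\|\le r$ and $n$ is large, $f(\cdot;\theta)$ is $2sK$-Lipschitz and $g$ is $e^\gamma$-Lipschitz. If also $\|x_0-x_0^*\|\le r$, Gronwall's inequality shows that the solution $z(t)$ from $x_0$ is within $Cnre^{\gamma n}=o(1)$ of $x^*(st)$ on $[0,nh]$. Under $Q$, let $x_0$ be uniform on this ball and let
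\[
x_{i+1}=z(t_{i+1})+e^{-2\gamma}\{g(x_i)-z(t_{i+1})\}+u_n\xi_i .
\]
Then $\E_Q\|x_i-z(t_i)\|^2\le pu_n^2/(1-e^{-2\gamma})$, and $S(Q)=o(n)$ by \eqref{slow}. The relative entropy of one transition has mean
\[
\frac{(1-e^{-2\gamma})^2}{2u_n^2}\,\E_Q\|g(x_i)-z(t_{i+1})\|^2\le\frac p2(e^{2\gamma}-1),
\]
which does not depend on $u_n$. The initial state contributes $2p\gamma n+O(1)$ to $\mathcal K(Q)$, and the ball of values of $\theta$ has prior probability at least $ce^{-2q\gamma n}$. Lemma \ref{lem:lower} gives the result, because $\gamma$ can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
If $(x_0,\theta)$ is within $e^{-2Khn}$ of the truth, its solution is within $o(1)$ of $x^*$ on $[0,nh]$. Lemma \ref{lem:lower} gives $Z_0\ge e^{-C'n}$ with probability tending to one. For all $(x_0,\theta)$, the relaxed state satisfies $\E\|x_i-x(t_i)\|^2\le npu^2e^{2Khn}$. Hence $\E_*\int|L_u-L_0|\,d\Pi\le Cnue^{Khn}$, and \eqref{tv} applies.
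\end{proof}

\subsection*{The planar model}
In this part $x_1(t)$ and $x_2(t)$ denote coordinates. Write $s_j=\sin x_j$ and $\rho=\theta_2/\theta_1$, with $\theta_1>0$. The lines $x_j\in\pi\mathbb Z$ are invariant. On the open square, the substitution $\cos x_1=\tanh X$, $\cos x_2=\tanh Y$ turns \eqref{sine} into
\begin{equation}\label{XY}
\dot X=b\tanh X-a\tanh Y,\qquad \dot Y=a\tanh X+b\tanh Y .
\end{equation}
The quarters become quadrants. The system commutes with rotation by a right angle, and the half-axes are always crossed counterclockwise. We call the interval between two successive crossings a passage. The function $V=\log\cosh X+\log\cosh Y$ satisfies
\begin{equation}\label{V}
V\le|X|+|Y|,\qquad \dot V=b(\tanh^2X+\tanh^2Y),\qquad b\ge\theta_2/4 .
\end{equation}
Since $|\dot X|,|\dot Y|\le\theta_2$, a passage starting at level $V$ lasts at least $V/\theta_2$.

The constant term in the following recursion is what identifies the time scale.

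\begin{lemma}\label{lem:pass}
Fix $\bar\rho$. The following hold uniformly over $2\le\rho\le\bar\rho$. Once $V$ is large enough, a solution leaves every quadrant in finite time, and $\int(s_1+s_2)\,dt\le C/\theta_2$ over each passage. The lengths $\tau,\tau'$ of two successive passages satisfy, as the initial value of $V$ tends to infinity,
\begin{equation}\label{rec}
\tau'=\rho\tau-(1+o(1))\chi,\qquad \chi=(\log\rho)/\theta_1 .
\end{equation}
\end{lemma}

\begin{proof}
Rescale time so that $\theta_2=1$, and consider the first quadrant. Let $m$ be half the initial value of $V$. By \eqref{V}, $\max(X,Y)\ge m$ throughout. For large $m$ we have $\dot Y\ge1/8$, and $-\dot X\ge\theta_1/2$ once $Y\ge m$. So the solution leaves the quadrant.

Split a passage at the time when $Y=m$. The first part lasts at most $8m$ and has $X\ge m$, so it contributes $O(me^{-m})$ to the integrals of $s_1=1/\cosh X$ and of $1-\tanh X$. For these integrals over the second part, use $X$ as the variable of integration. For $s_2$ and $1-\tanh Y$, use $Y$ over the whole passage. This bounds $\int(s_1+s_2)$. Since $X\ge m$ when $Y\le m$, and $Y\ge m$ in the second part, it also gives the uniform limits
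\begin{align*}
I_X=\int(1-\tanh X)\,dt&\to\int_0^\infty\frac{1-\tanh v}{a-b\tanh v}\,dv=\frac1{\theta_2}\log\frac{2a}{\theta_1},\\
I_Y=\int(1-\tanh Y)\,dt&\to\int_0^\infty\frac{1-\tanh v}{a+b\tanh v}\,dv=\frac1{\theta_1}\log\frac{2a}{\theta_2}.
\end{align*}
Integrating \eqref{XY}, the passage starts at distance $\theta_1\tau-aI_Y+bI_X$ from the origin and ends at distance $\theta_2\tau-aI_X-bI_Y$. Equating the end of one passage with the start of the next gives
\[
\theta_1\tau'-\theta_2\tau=\theta_1I_Y-\theta_2I_X+o(1)=-\log\rho+o(1).\qedhere
\]
\end{proof}

We can now check the assumptions. The Jacobian of \eqref{sine} has norm at most $a+b\le1$, which gives A1. Along $x^*$, $\dot V$ is bounded away from zero, so $V\to\infty$ and $\tau_k=T_{k+1}-T_k\to\infty$. By \eqref{rec}, both $\tau_{k+1}/\tau_k$ and $T_{k+1}/T_k$ tend to $\rho_*$. During passage $k$, $\|x^*-P_k\|\le\frac\pi2(s_1+s_2)$, and A2 follows. The distance to an equilibrium changes by at most a factor $e^h$ in time $h$, so also
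\begin{equation}\label{sumone}
\sum_{T_k\le t_i<T_{k+1}}\|x_i^*-P_k\|=O(1).
\end{equation}
The unstable manifold of a corner is a line segment on which solutions move monotonically away from it. Thus A3 holds for $\Theta_1=\{\theta\in\Theta:\theta_1\ge\varepsilon\}$ with any $\varepsilon>0$. Along a side, the distance $v$ from the previous corner satisfies $\dot v=\sin v\,(a-b\cos v)\ge\theta_1\sin v$. So A4 holds for both priors, with $W=\{\eta/2\le\theta_1\le\eta,\ 1/2\le\theta_2\le1\}$ for $\eta\le1/4$. The prior of Theorem \ref{thm:two} satisfies A5.

The next lemma improves Gronwall's bound to the exponent needed for the threshold. For a solution in the open square, put
\[
G=\max_{j=1,2}\ \max_{0\le r\le t\le nh}\log\frac{s_j(t)}{s_j(r)},\qquad H=\int_0^{nh}(s_1+s_2)\,dt .
\]

\begin{lemma}\label{lem:sens}
Let $x$ be such a solution, with parameter $\theta$. Let $\tilde x$ follow \eqref{sine} with parameter $\tilde\theta\in\Theta$, except for jumps of norm at most $\zeta$ at $t_1,\dots,t_n$. There is a universal $C$ such that, if
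\[
\Delta=Cne^{CH}\Bigl(\zeta e^G+\|\tilde\theta-\theta\|+\frac{\|\tilde x(0)-x(0)\|}{\min_js_j(0)}\Bigr)\le\frac1n ,
\]
then $\|\tilde x-x\|\le\Delta$ on $[0,nh]$.
\end{lemma}

\begin{proof}
Define the weights
\[
w_j(t)=\frac{s_j(t)}{\min\{e^{-G},\ \min_{r\le t}s_j(r)\}} .
\]
Then $\max\{1,e^Gs_j\}\le w_j\le e^G$, and $\dot w_j/w_j\ge\dot s_j/s_j$ almost everywhere. Put $d=\tilde x-x$ and $\vartheta=\|\tilde\theta-\theta\|$. Direct differentiation gives $\partial f_j/\partial x_j=\dot s_j/s_j+bs_j^2$ along $x$. Change first $\tilde x_1$ to $x_1$ in $f_1(\tilde x;\tilde\theta)$, and then the other arguments. This gives
\[
\frac{d}{dt}|d_1|\le\Bigl\{\frac{\dot s_1}{s_1}+C(s_1+\|d\|+\vartheta)\Bigr\}|d_1|+Cs_1\{(s_2+\|d\|)|d_2|+\vartheta\},
\]
and the same holds with the indices exchanged. Note that $s_1/w_1\le e^{-G}$ and $s_1w_2/w_1\le1$. Hence $v=|d_1|/w_1+|d_2|/w_2$ satisfies
\[
\dot v\le C(s_1+s_2+\|d\|+\vartheta)v+C\vartheta e^{-G}
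\]
between jumps. Each jump adds at most $2\zeta$ to $v$, and $v(0)\le2e^{-G}\|d(0)\|/\min_js_j(0)$. If $\|d\|\le2/n$ before time $t$, Gronwall's inequality gives $\|d(t)\|\le e^Gv(t)\le\Delta\le1/n$, including any jump at $t$. The bound therefore extends to all of $[0,nh]$.
\end{proof}

We next describe the solutions that are compatible with the data. Write $D_n^*=\theta_1^*\bar\tau_n$, and let $N$ be the last index with $T_N\le D_n^*/2$. Then $T_N\asymp n$ and $N\asymp\log n$. We use two kinds of blocks.
\begin{itemize}
\item A long block is any set of $N^2$ consecutive sample times within one interval $[T_k,T_{k+1})$, where $N/4\le k<N$.
\item A short block consists of the $\lceil\sqrt N\rceil$ sample times just before, or just after, some $T_k$ with $N/2\le k<N$. For large $n$ these blocks are disjoint.
\end{itemize}
A solution $x$ fits a block if the average of $x(t_i)-x_i^*$ over the block has norm at most $1/4$. Let $\mathcal B_n$ be the set of $(x_0,\theta)$ with $\theta_1>0$ whose solution fits all long blocks and all but at most $N/100$ short blocks.

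\begin{lemma}\label{lem:ident}
For large $n$, solutions from $\mathcal B_n$ lie in the open square. Uniformly over $\mathcal B_n$,
\[
\theta\to\theta^*,\qquad \rho-\rho_*=O(N^2/n),\qquad H=o(n),\qquad G\le D_n^*+o(n).
\]
\end{lemma}

\begin{proof}
Take an arbitrary sequence of points of $\mathcal B_n$.

\emph{Step 1: matching the passages.} By \eqref{sumone}, the average of $x$ over a fitted block in $[T_k,T_{k+1})$ is within $1/2$ of $P_k$. The closed squares and edges of the invariant grid are convex and invariant, and all four corners occur. So $x$ lies in $(0,\pi)^2$. The $\ell^1$ distance to a corner is affine on the square. Hence the block contains a sample time at which $\|x-P_k\|<1$. We call such a time a visit.

The solution moves between visits to different corners in time $O(N^2)$, so $\theta_2\ge c/N^2$. For a time $\min(h,1/2)$ after a visit, each coordinate stays within $3/2<\pi/2$ of that of the corner. By \eqref{V}, each visit therefore adds at least $c\theta_2$ to $V$. True passage number $\lfloor N/3\rfloor$ contains at least $\rho_*^{N/4}$ visits. From time $T_{\lfloor N/3\rfloor+2}$ on, we thus have $V\ge c\theta_2\rho_*^{N/4}\to\infty$. Every passage of $x$ that starts later lasts at least $c\rho_*^{N/4}$, which is much more than $N^2$.

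Successive visits are $O(N^2)$ apart, so at most one crossing lies between them. There is none if the visits are to the same corner, and exactly one otherwise. We obtain successive crossing times $T_k'$ of $x$ with
\begin{equation}\label{match}
T_k'=T_k+O(N^2),\qquad N/2\le k<N .
\end{equation}
Call $k$ good if both short blocks at $T_k$ are fitted. For good $k$ the error in \eqref{match} is $O(\sqrt N)$. Put $\tau_k'=T'_{k+1}-T_k'$.

\emph{Step 2: $\rho$ is bounded.} Take $k=N-3$. Since $\dot V\ge\theta_2/8$ at this stage, the passage starting at $T'_{k+1}$ begins at a distance $R\ge\theta_2\tau_k'/8$ from the origin, and $R\to\infty$. Rotate it to the first quadrant. While $X\ge R/2$, we have $-\dot X\le\theta_1+\theta_2e^{-R}$. Therefore
\[
\frac{\tau'_{k+1}}{\tau_k'}\ge\frac1{16(\rho^{-1}+e^{-R})}.
\]
The left side tends to $\rho_*$ by \eqref{match}. So eventually $\rho\le17\rho_*$, and Lemma \ref{lem:pass} applies to $x$.

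\emph{Step 3: identification.} Put $U_k=T_{k+1}-\rho_*T_k$ and $U_k'=T'_{k+1}-\rho T_k'$. By \eqref{rec}, their increments are $-(1+o(1))\chi_*$ and $-(1+o(1))\chi$, where $\chi_*$ is the true value of $\chi$. If $k$ and $k+1$ are good, then
\[
U_k'-U_k=(\rho_*-\rho)T_k+O(\sqrt N).
\]
Choose such indices $k_1\in[0.5N,0.55N]$, $k_2\in[0.7N,0.75N]$ and $k_3\in[0.9N,0.95N]$. For $j=1,2$,
\[
(\rho_*-\rho)\,\frac{T_{k_{j+1}}-T_{k_j}}{k_{j+1}-k_j}=\chi_*-\chi+o(1+\chi).
\]
The left side for $j=2$ is thus $O(1+\chi)$. As $T_k$ grows geometrically, the left side for $j=1$ is $o(1+\chi)$. Hence $\chi\to\chi_*$. Subtracting the two recursions \eqref{rec} now gives
\begin{equation}\label{diff}
\tau'_{k+1}-\tau_{k+1}=\rho(\tau_k'-\tau_k)+(\rho-\rho_*)\tau_k+O(1).
\end{equation}
With $k=N-3$ and \eqref{match}, this yields $\rho-\rho_*=O(N^2/n)$. Since $\theta_1=(\log\rho)/\chi$ and $\theta_2=\rho\theta_1$, we get $\theta\to\theta^*$.

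\emph{Step 4: the bounds on $G$ and $H$.} The first index with $T_k>2nh$ is $N+O(1)$. By \eqref{diff}, the estimate \eqref{match} extends up to that index. The interval before $T'_{\lceil N/2\rceil}$ has length $o(n)$. As $s_j\le1$ and $|\dot s_j/s_j|\le1$, it contributes $o(n)$ to both $G$ and $H$. The remaining $O(N)$ passages contribute $O(N)$ to $H$.

On these passages, $\dot s_j/s_j$ equals $\theta_1+O(s_1+s_2)$ and $-\theta_2+O(s_1+s_2)$ alternately. Up to an error $O(N)$, the function $\log s_j$ is therefore piecewise linear with slopes $\theta_1$ and $-\theta_2$. In any time interval, every rising piece except the first is preceded by a complete falling piece. By \eqref{rec}, $\theta_1\tau'_{k+1}\le\theta_2\tau'_k$, so that fall cancels the rise. The first rising piece contributes at most $\theta_1\{\bar\tau_n+O(N^2)\}=D_n^*+o(n)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
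For the true solution, $H=O(\log n)$ by Lemma \ref{lem:pass}. By Lemma \ref{lem:sens} with $\zeta=0$, all $(x_0,\theta)$ within $n^{-C}$ of the truth give solutions within $1/n$ of $x^*$. For either prior, Lemma \ref{lem:lower} then gives
\begin{equation}\label{poly}
\Prob_*(Z_0\ge n^{-C})\to1 .
\end{equation}

Let $u=0$, or let $u=u_n$ with $\log(1/u_n)\ge(1+\varepsilon)D_n^*$ for some $\varepsilon>0$. Take $M_0$ and $M$ as in the proof of Lemma \ref{lem:upper}. Let $E_n$ be the event that the residuals $y_i-x_i^*$ have an average of norm at most $1/10$ on every block, and that at least half of the $n$ residuals have norm at most $M_0$. Then
\[
\Prob_*(E_n^c)\le ne^{-cN^2}+CNe^{-c\sqrt N}+e^{-cn}\to0 .
\]

Consider \eqref{relax} with $(x_0,\theta)\notin\mathcal B_n$ and $\theta_1>0$. If $\sigma>M$, the probability of $E_n$ is at most $e^{-cn}$. Let $\sigma\le M$. Except with probability $ne^{-n^2/2}$, all $\|\xi_i\|\le n$. The states are then within $n^2ue^{T_N}=o(1)$ of the ODE solution up to time $T_N$. In that case $E_n$ forces the average observation error to have norm above $1/10$ on each block that is not fitted. There is such a long block, or there are more than $N/100$ such short blocks. The probability of $E_n$ is therefore at most $e^{-cN^{3/2}}$, which is smaller than every power of $1/n$. By Fubini's theorem, Markov's inequality and \eqref{poly},
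\begin{equation}\label{outside}
Z_0^{-1}\int_{\mathcal B_n^c}L_u\,d\Pi\to0 .
\end{equation}
With $u=0$, \eqref{outside} and Lemma \ref{lem:ident} prove Theorem \ref{thm:one}(i) and the consistency of $\pi_0$ in Theorem \ref{thm:two}. Parts (ii) and (iii) of Theorem \ref{thm:one} follow from Theorem \ref{thm:incons}.

For $(x_0,\theta)\in\mathcal B_n$, apply Lemma \ref{lem:sens} with $\zeta=nu_n$ and the same initial value and parameter for both paths. Lemma \ref{lem:ident} gives
\[
\Delta\le\exp\{-\varepsilon D_n^*+o(n)\}\le e^{-cn}.
\]
Thus $\E_*|L_{u_n}-L_0|\le\sqrt n\,e^{-cn}/\sigma+2ne^{-n^2/2}$ on $\mathcal B_n$. Together with \eqref{tv}, \eqref{poly} and \eqref{outside}, this proves that the total variation distance tends to zero above the threshold.

Below the threshold, there is $\varepsilon\in(0,\theta_1^*/2)$ with $\log(1/u_n)\le(\theta_1^*-2\varepsilon)\bar\tau_n$ for large $n$. On the neighborhood $\Theta_1=\{\theta\in\Theta:\theta_1\ge\theta_1^*-\varepsilon\}$ of $\theta^*$,
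\[
D_n(\theta)-\log(1/u_n)\ge\varepsilon\bar\tau_n\ge cn .
\]
Theorem \ref{thm:ceiling} gives $\pi_{u_n}(\theta\in\Theta_1\mid\y)\to0$, while $\pi_0(\theta\in\Theta_1\mid\y)\to1$. Hence the distance tends to one.
\end{proof}

\end{document}
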